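\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\pical}{\mathcal{P}}
\newcommand{\lcal}{\mathcal{L}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}

\title[Transport and concentration with H\"older forces]{Transport and Concentration with H\"older Forces: Integrability and Cantor Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimizers of $\frac12W_2^2(\mu,\nu)+\iint V(|x-y|^2)\,d\nu\,d\nu$ on a convex body of $\R^d$, where $\mu$ has bounded density and $V$ is increasing and $C^{1,\alpha}$. Their dimension is at least $\alpha d$. For every $\alpha<1/d$ we construct data whose minimizers are all supported on Cantor sets of dimension arbitrarily close to this bound. For $d\ge2$ and $d/(2d-1)<\alpha<1$ we prove instead that minimizers belong to $L^{1/(1-\alpha)}$, and that this exponent is optimal. For $d\geq 2$, no modulus of continuity of $V'$ weaker than the Lipschitz one guarantees a bounded minimizer.
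\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$ be compact and convex, with nonempty interior. Given $\mu\in\pical(\Omega)$ and an increasing function $V$, consider the problem
$$\min_{\nu\in\pical(\Omega)}\F^\mu(\nu):=\frac12W_2^2(\mu,\nu)+G(\nu),\qquad G(\nu)=\iint V(|x-y|^2)\,\nu(dx)\nu(dy).$$
In the urban planning models of \cite{ButSan,CarSan,San}, $\mu$ is a population and $\nu$ a distribution of services, which gain from being close both to their users and to one another. Since $G$ is smallest on Dirac masses, only the transport cost can prevent $\nu$ from being singular. The main result of Santambrogio \cite[Theorem 3.4]{San} says that it does: if $\mu\in L^\infty$, $V\in C^2$ and $V'>0$, every minimizer has a bounded density.

We ask what survives when the force $V'$ is merely continuous, and in particular when $V\in C^{1,\alpha}$ with $0<\alpha<1$. For $\mu\in L^\infty$, an elementary argument gives $\nu(B(y,r))\le Cr^{\alpha d}$, and gives boundedness when $V'$ is Lipschitz. Our results are the following.
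\begin{itemize}
\item If $d\ge1$ and $\alpha<1/d$, the exponent $\alpha d$ cannot be improved. There are a smooth $\mu$ and a function $V$, arbitrarily close to $V(t)=t$ in $C^{1,\alpha}$, such that \emph{every} minimizer is supported on a Cantor set, whose dimension is as close to $\alpha d$ as we wish (Theorem \ref{cantor}).
\item If $d\ge2$ and $\alpha>d/(2d-1)$, singular minimizers do not exist: every minimizer belongs to $L^{1/(1-\alpha)}$ (Theorem \ref{integ}). No larger exponent is possible, even for continuous $\mu$ (Theorem \ref{sharp}).
\item If $d\ge2$, for every concave modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, there are a continuous $\mu$ and a positive $V'$ with modulus $\omega$ for which the unique minimizer is unbounded (Theorem \ref{sharp}).
\end{itemize}
We do not decide whether singular minimizers exist when $d\ge2$ and $1/d\le\alpha\le d/(2d-1)$.

The problem is also one step of the JKO scheme for the aggregation equation. When an entropy is added, Di Marino and Santambrogio \cite{DMS} obtain $L^\infty$ bounds for all Lipschitz kernels; our examples show that the entropy cannot be removed from that statement. For interaction energies without a transport term, Balagu\'e, Carrillo, Laurent and Raoul \cite{BCLR} derive lower bounds on the dimension from a repulsive singularity of the kernel. The closest construction we know is due to Carrillo and Shu \cite{CS}. They find fractal-like behaviour for local minimizers of certain repulsive-attractive energies, and build, scale after scale, a kernel having a Cantor measure as a steady state. We borrow the idea of a hierarchical kernel from them, and the use of lattices to produce few distances from Falconer \cite{Fal}. Here the kernel is purely attractive and we must locate all global minimizers, which requires a rigidity argument modulo $\Z^d$ at every scale. The integrability theorem combines the transport equation with restriction estimates, used as in the work of Mattila \cite{Mat} and Liu \cite{Liu} on distance sets.

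\section{Preliminaries on Transport and Fourier Restriction}

Throughout, $V\in C^1([0,\infty))$, $V'\ge0$ and $w(z)=V(|z|^2)$. We write $V\in C^{1,\alpha}$ if $V'$ is bounded and $\alpha$-H\"older. Only a bounded interval matters in the problem, so the global bounds are no restriction. Absolutely continuous measures are identified with their densities. For basic optimal transport we refer to \cite{Vil}.

\begin{teo}[McCann \cite{McC}; see also \cite{Vil}]\label{geod}
Let $\nu_0,\nu_1\in\pical(\Omega)\cap L^p$, with $1<p<\infty$. Their displacement interpolation $(\nu_t)$ satisfies $\|\nu_t\|_p\le\max(\|\nu_0\|_p,\|\nu_1\|_p)$. It solves $\partial_t\nu_t+\operatorname{div}(\zeta_t\nu_t)=0$ for vector fields with $\int|\zeta_t|^2d\nu_t=W_2^2(\nu_0,\nu_1)$.
\end{teo}

For $d\ge2$, $R\ge1$ and $f\in L^2(S^{d-1})$, set $E_Rf(x)=\int_{S^{d-1}}e^{iRx\cdot\theta}f(\theta)\,d\theta$.

\begin{teo}[Stein--Tomas; see \cite{Ste}]\label{ST}
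If $q_0:=2(d+1)/(d-1)\le q\le\infty$, then $\|E_Rf\|_{L^q(\R^d)}\le CR^{-d/q}\|f\|_2$.
\end{teo}

\begin{teo}[Wolff \cite{Wol} for $d=2$; Du--Zhang \cite{DZ}]\label{WDZ}
Let $d/2<s<d$ and $\beta<(d-1)s/d$. If $\nu\in\pical(\Omega)$ satisfies $\nu(B(y,r))\le C_1r^s$ for all balls, then
$$\|E_Rf\|_{L^2(\nu)}^2\le CR^{-\beta}\|f\|_2^2,$$
where $C$ depends only on $d,s,\beta,C_1$ and $\Omega$.
\end{teo}

This is the weighted estimate \cite[Theorem 2.3]{DZ} in its version for the sphere, that is, the dual form of the decay of spherical averages in \cite[Theorem 2.8]{DZ}. To reach an endpoint exponent we also need a summation device.

\begin{lem}\label{sum}
Let $q_0<q<\infty$, and suppose that $\|G_j\|_r\le c_j2^{jd(1/q-1/r)}$ for $r=q_0$ and $r=\infty$. Then $\|\sum_j|G_j|\|_q\le C\|(c_j)\|_{\ell^q}$.
\end{lem}
\begin{proof}
We may assume $c_j>0$. For both values of $r$, the map $(t_j)\mapsto\sum t_j|G_j|/c_j$ is bounded from $\ell^1$ with weight $2^{jd(1/q-1/r)}$ into $L^r$. Real interpolation with parameters $(1-q_0/q,q)$ makes it bounded from $\ell^q$ into $L^q$; see \cite[Theorems 5.2.1 and 5.6.1]{BL}.
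\end{proof}

\section{Optimality Conditions and Integrability}

Minimizers exist by compactness. To a measure $\nu$ we associate the $C^1$ function
$$\Phi(y)=\tfrac12|y|^2+2\,w*\nu(y).$$
The first lemma is the optimality condition of \cite{San}, in the best-reply form used for Cournot--Nash equilibria \cite{BC}.

\begin{lem}\label{opt}
Let $\nu$ be a minimizer and $\gamma$ an optimal plan from $\mu$ to $\nu$. Then $\nu$ minimizes $\F^\mu$ among all compactly supported probability measures on $\R^d$. For every $(x,y)\in\spt\gamma$, the point $y$ minimizes
$$z\mapsto\tfrac12|x-z|^2+2\,w*\nu(z)$$
on $\R^d$. In particular $\mu=(\nabla\Phi)_\sharp\nu$.
\end{lem}
\begin{proof}
Projection onto $\Omega$ increases neither term of $\F^\mu$, which gives the first claim. Call $\Theta(x,z)$ the displayed function. Fix $z$ and a Borel set $B\subset\Omega^2$, and let $\gamma_1$ be obtained from $\gamma$ by moving each $(x,y)\in B$ to $(x,z)$. The derivative at $t=0^+$ of the total cost of $\gamma+t(\gamma_1-\gamma)$ is $\int_B(\Theta(x,z)-\Theta(x,y))\,d\gamma$, and it is nonnegative. The second claim follows by continuity. Differentiating in $z$ gives $x=\nabla\Phi(y)$.
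\end{proof}

\begin{lem}\label{frost}
Let $\mu\le M\lcal^d$ and let $\nu$ be a minimizer. For every Borel set $B$ and every $c\in\R^d$,
\begin{equation}\label{cheb}
\nu(B)^2\le C_dM\int_B|\nabla\Phi-c|^d\,d\nu .
\end{equation}
If $V\in C^{1,\alpha}$ with $0<\alpha\le1$, then $\nu(B(y,r))\le Cr^{\alpha d}$. Thus $\nu$ vanishes on sets of Hausdorff dimension less than $\alpha d$, and $\nu\in L^\infty$ if $\alpha=1$.
\end{lem}
\begin{proof}
The image of $\nu|_B$ under $\nabla\Phi$ has density at most $M$. Hence at least half of its mass lies outside the ball of centre $c$ and volume $\nu(B)/(2M)$. This proves \eqref{cheb}, which implies
\begin{equation}\label{diam}
\nu(B)\le C_dM\big(\diam\nabla\Phi(B\cap\Omega)\big)^d.
\end{equation}
The rest follows because $\nabla\Phi$ is $\alpha$-H\"older on $\Omega$.
\end{proof}

To go further we use the radial symmetry of $w$. In the next two lemmas we assume $d\ge2$, $d/(2d-1)<\alpha<1$, $V\in C^{1,\alpha}$ and $\mu\le M\lcal^d$, and $\nu$ is a minimizer. The condition on $\alpha$ allows us to fix $\beta$ with
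$$d(1-\alpha)<\beta<(d-1)\alpha,\qquad\text{so that}\quad\kappa:=\beta/d-(1-\alpha)>0.$$
Normalize $V(0)=0$, and multiply $w$ by a smooth radial cutoff equal to $1$ near $\Omega-\Omega$. This does not change $\Phi$ near $\Omega$. Decompose the resulting function as $\sum_{j\ge0}w_j$ by a radial Littlewood--Paley partition, with $\widehat w_j$ supported in $\mathcal A_j=\{2^{j-1}\le|\xi|\le2^{j+1}\}$ for $j\ge1$. Then $\|w_j\|_2+\|w_j\|_\infty\le C2^{-j(1+\alpha)}$. Let $\mathcal D_j$ be the family of dyadic cubes of side $2^{-j}$, and put
$$F_j=w_j*\nu,\qquad c_j=\|\widehat\nu\|_{L^2(\mathcal A_j)},\qquad X_j=2^j\Big(\sum_{B\in\mathcal D_j}\nu(B)^2\Big)^{1/d}.$$
Plancherel's theorem, applied to a mollification of $\nu$ at a scale comparable to $2^{-j}$, gives $c_j^2\le CX_j^d$.

\begin{lem}\label{pieces}
For $j\ge1$, $m\in\{1,2\}$, $z\in\R^d$ and $q_0\le r\le\infty$,
\begin{align}
\|D^mF_j(\cdot+z)\|_{L^d(\nu)}&\le C2^{j(m-2-\kappa)}X_j,\label{Ld}\\
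\|D^2F_j\|_{L^r(\R^d)}&\le C2^{j(1-\alpha-d/r)}c_j.\label{Lr}
\end{align}
\end{lem}
\begin{proof}
Since $\widehat w_j$ is radial, polar coordinates give
$$F_j=(2\pi)^{-d}\int_{2^{j-1}}^{2^{j+1}}\widehat w_j(R)\,E_R\big(\widehat\nu(R\,\cdot)\big)\,R^{d-1}dR.$$
For $Y=L^2(\nu)$ or $Y=L^r(\R^d)$, the Minkowski and Cauchy--Schwarz inequalities yield
$$\|F_j\|_Y\le C\|w_j\|_2\,c_j\sup_{2^{j-1}\le R\le 2^{j+1}}\|E_R\|_{L^2\to Y}.$$
Each derivative multiplies $\widehat\nu$ by a function of size $O(2^j)$, and a translation multiplies it by a function of modulus one. Theorem \ref{ST} therefore gives \eqref{Lr}. Theorem \ref{WDZ} applies with $s=\alpha d$ by Lemma \ref{frost}, and gives
$$\|D^mF_j(\cdot+z)\|_{L^2(\nu)}^2\le C2^{2j(m-1-\alpha)}2^{-j\beta}X_j^d.$$
Together with $\|D^mF_j\|_\infty\le C2^{j(m-1-\alpha)}$, this proves \eqref{Ld}.
\end{proof}

\begin{lem}\label{L2}
We have $\|\nu\|_2\le C$.
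\end{lem}
\begin{proof}
Fix $n\geq 1$. For $B\in\mathcal D_n$, let $c_B$ be the Lebesgue mean on $B$ of $y+2\sum_{j\le n}\nabla F_j(y)$. At $y\in B$, the function $\nabla F_j$ differs from its mean by at most
$$C2^{-n}\int_{|z|\le\sqrt d}\int_0^1|D^2F_j(y+2^{-n}tz)|\,dt\,dz.$$
Sum \eqref{cheb} over $B\in\mathcal D_n$, with $c=c_B$, and take $d$-th roots. The terms $y$ and $\nabla F_0$ are Lipschitz. Use \eqref{Ld} with $m=2$ for $1\le j\le n$, and with $m=1$ for $j>n$. The result is
$$X_n\le C+C\sum_{j\ge1}\min(1,2^{n-j})\,2^{-j\kappa}X_j.$$
Hence a bound $X_j\le C2^{j\theta}$, with $\theta<1$, improves to $X_n\le C'2^{n\max(\theta-\kappa/2,0)}$. Lemma \ref{frost} lets us start from $\theta=1-\alpha$, so finitely many steps give $\sup_nX_n\le C$. Now $X_n^d$ is the squared $L^2$ norm of the average of $\nu$ on the cubes of $\mathcal D_n$, and these averages converge weakly to $\nu$.
\end{proof}

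\begin{teo}\label{integ}
Let $d\ge2$ and $d/(2d-1)<\alpha<1$. If $V\in C^{1,\alpha}$, $V'\ge0$ and $\mu\le M\lcal^d$, every minimizer of $\F^\mu$ belongs to $L^{1/(1-\alpha)}$. Its norm is bounded in terms of $d$, $\alpha$, $\Omega$, $M$ and an upper bound for $\|V'\|_{C^{0,\alpha}}$.
\end{teo}
\begin{proof}
Put $q=d/(1-\alpha)$. Then $q>d(2d-1)/(d-1)\ge q_0$. By Lemma \ref{L2}, $(c_j)$ is bounded in $\ell^2$, hence in $\ell^q$. Estimate \eqref{Lr} and Lemma \ref{sum} bound $D^2\Phi$ in $L^q$ near $\Omega$. As $q>d$, Morrey's inequality and \eqref{diam} give, for small balls $B$ centred in $\Omega$,
$$\frac{\nu(B)}{|B|}\le CM\Big(\frac1{|B|}\int_B|D^2\Phi|^q\Big)^{d/q}.$$
Thus $\nu\le CM|D^2\Phi|^d$ almost everywhere, and $\nu\in L^{q/d}$.
\end{proof}

\begin{cor}
Let $d,\alpha,V$ be as in Theorem \ref{integ}. Let $f$ be $C^1$, strictly convex and superlinear, with $f(0)=0$, and put $F(\mu)=\int_\Omega f(u)$ if $\mu=u\lcal^d$, and $F(\mu)=+\infty$ otherwise. If $(\mu,\nu)$ minimizes $\F^\mu(\nu)+F(\mu)$ on $\pical(\Omega)^2$, then $\nu\in L^{1/(1-\alpha)}$.
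\end{cor}
\begin{proof}
Whatever $\nu$ is, optimality in $\mu$ forces $u\in C^0(\Omega)$; see \cite{ButSan} and \cite[Corollary 3.5]{San}. So Theorem \ref{integ} applies.
\end{proof}

\section{A Focusing Example}

The example of this section works like a Fresnel zone plate. Small concentric oscillations of the density resonate with those of the kernel, and create a strong attraction towards their centre.

Let $d\ge2$, $d/(2d-1)<\alpha<1$ and $\Omega=\overline{B(0,6)}$. We use the following data:
\begin{itemize}
\item frequencies $\lambda_n\ge1$, $n\geq 1$, with $\lambda_{n+1}\ge b\lambda_n$ for some $b>1$;
\item amplitudes $0<A_n\le\lambda_n^{1-\alpha}$ and $a_n>0$, with $\sum a_n\le1/2$;
\item a smooth radial $\chi\ge0$, supported in $B(0,1)$, with $\chi(0)>0$;
\item a radial $g\ge0$, smooth off the origin, with $|D^kg(y)|\le C_k|y|^{-\tau-k}$ for $0<|y|\le1$ and all $k\ge0$, where $0<\tau<d(1-\alpha)$.
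\end{itemize}
For small $\ve>0$ define
\begin{align*}
V(t)&=t+\ve\sum_nA_n\lambda_n^{-2}(1-\cos\lambda_nt),\\
\nu(y)&=c_\ve\,\chi(y)\Big(1+\sum_na_n\cos(\lambda_n|y|^2)+\ve^dg(y)\Big).
\end{align*}
The normalizing factor $c_\ve$ stays between two positive constants. All other constants below are independent of $\ve$. By lacunarity $\|V'-1\|_{C^{0,\alpha}}\le C\ve$, so $V'>0$. We put $K_n(z)=\lambda_n^{-2}(1-\cos(\lambda_n|z|^2))$, so that
\begin{equation}\label{hessK}
D^2K_n(z)=4\,z\otimes z\,\cos(\lambda_n|z|^2)+2\lambda_n^{-1}\sin(\lambda_n|z|^2)\,I,
\end{equation}
and we introduce the matrix-valued Schwartz function
$$\Gamma(\xi)=\int y\otimes y\,\cos(2\xi\cdot y)\,\chi(y)\,dy.$$

\begin{lem}\label{reson}
The function $\Phi$ associated with $\nu$ is $C^2$ on $\Omega\setminus\{0\}$, where
$$D^2\Phi(x)=5I+4\ve c_\ve\sum_nA_na_n\Gamma(\lambda_nx)+O(\ve).$$
\end{lem}
\begin{proof}
The formula for the Fourier transform of a Gaussian gives, uniformly in $\xi$,
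$$\Big|\int e^{i\lambda|y|^2+i\xi\cdot y}f(y)\,dy\Big|\le C\min\big(\|f\|_1,|\lambda|^{-d/2}\|\widehat f\|_1\big).$$
We convolve \eqref{hessK} with $\nu$. Its second term gives $O(\lambda_n^{-1})$. In the first term, split $g\chi$ smoothly into dyadic annuli. The annulus of radius $r$ contributes at most $Cr^{-\tau}\min(r^d,\lambda_n^{-d/2})$, and the total is $O(\lambda_n^{-(d-\tau)/2})$.

The other parts of $\nu$ lead to the phases $\lambda_n|x-y|^2$ and $\lambda_n|x-y|^2\pm\lambda_m|y|^2$. The coefficient of $|y|^2$ has modulus at least $(1-1/b)\lambda_n$, except when $m=n$ and the sign is negative. So these terms add up to $O(\lambda_n^{-d/2})$, apart from
$$2c_\ve a_n\operatorname{Re}\Big(e^{i\lambda_n|x|^2}\int(x-y)\otimes(x-y)\,e^{-2i\lambda_nx\cdot y}\chi(y)\,dy\Big).$$
The Fourier transforms of $\chi$ times monomials are $O((1+\lambda_n|x|)^{-2})$ at $2\lambda_nx$. Replacing $x-y$ by $-y$, and $e^{i\lambda_n|x|^2}$ by $1$, thus costs $O(\lambda_n^{-1})$. What remains is $2c_\ve a_n\Gamma(\lambda_nx)$. Since $(d-\tau)/2>d\alpha/2>1-\alpha$, all the errors are summable against $A_n$. The main series converges locally uniformly off the origin.
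\end{proof}

\begin{lem}\label{calib}
Suppose that, for some function $m\ge0$,
$$\sum_nA_na_n\Gamma(\lambda_nx)\ge(m(x)-C)I\quad\text{on }\Omega\setminus\{0\},$$
and that $m\to\infty$ and $g/m^d\to0$ at the origin. For small $\ve$, the measure $\mu=(\nabla\Phi)_\sharp\nu$ belongs to $\pical(\Omega)$ and has a continuous density, and $\nu$ is the unique minimizer of $\F^\mu$.
\end{lem}
\begin{proof}
By Lemma \ref{reson}, $D^2\Phi\ge(\frac92+c\ve m)I$ on $\Omega\setminus\{0\}$. As $\Phi\in C^1$, the function $\Phi-\frac94|\cdot|^2$ is convex on $\Omega$. So $\nabla\Phi$ is a homeomorphism onto its image, and a diffeomorphism off the origin. Since $\nu$ is radial, $\nabla\Phi(y)=5y+O(\ve)$, and hence $\spt\mu\subset\Omega$. The density of $\mu$ at $\nabla\Phi(y)$, for $0<|y|\le1$, is
$$\frac{\nu(y)}{\det D^2\Phi(y)}\le C\,\frac{1+\ve^dg(y)}{(1+\ve m(y))^d}.$$
It tends to $0$ as $y\to0$, so the density is continuous. It is bounded independently of $\ve$, because $g\le C(1+m^d)$.

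Let $\nu'$ be any minimizer. By Theorem \ref{integ}, its norm in $L^{1/(1-\alpha)}$ is bounded independently of $\ve$. The same holds for $\nu$, since $\tau<d(1-\alpha)$. Let $(X,Y')$ be an optimal coupling of $\mu$ and $\nu'$. Put $Y=(\nabla\Phi)^{-1}(X)$, which has law $\nu$, and set $\delta^2=\mathbb E|Y'-Y|^2$ and $\rho=\nu'-\nu$. Expanding $G$ around $\nu$, we find
\begin{align*}
\F^\mu(\nu')-\F^\mu(\nu)&\ge\mathbb E\big[\Phi(Y')-\Phi(Y)-\nabla\Phi(Y)\cdot(Y'-Y)\big]+\int w*\rho\,d\rho\\
&\ge\frac94\delta^2-2\delta^2+\ve\sum_nA_n\int K_n*\rho\,d\rho .
\end{align*}
Here we used $\iint|x-y|^2d\rho\,d\rho=-2|\mathbb E(Y'-Y)|^2$.

To estimate the last sum we adapt an argument of Loeper \cite{Loe}. Theorem \ref{geod} gives $\rho=-\operatorname{div}J$, where $J=\int_0^1\zeta_t\nu_t\,dt$ is supported in $\Omega$. By H\"older's inequality, $\|J\|_r\le CW_2(\nu,\nu')\le C\delta$ for $1/r=1-\alpha/2$. By \eqref{hessK}, each entry of $D^2K_n(x-y)$ is a sum of boundedly many terms $f_1(x)f_2(y)e^{\pm2i\lambda_nx\cdot y}$, with $f_1,f_2$ uniformly bounded on $\Omega$. The Hausdorff--Young inequality then gives
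$$\Big|\int K_n*\rho\,d\rho\Big|=\Big|\iint J(x)\cdot D^2K_n(x-y)J(y)\,dx\,dy\Big|\le C\lambda_n^{-d\alpha/2}\delta^2.$$
This is summable against $A_n$. Therefore $0\ge(\frac14-C\ve)\delta^2$, and $\nu'=\nu$.
\end{proof}

\begin{teo}\label{sharp}
Let $d\ge2$ and $\Omega=\overline{B(0,6)}$.
\begin{itemize}
\item[(i)] Let $d/(2d-1)<\alpha<1$ and $p>1/(1-\alpha)$. There are $V\in C^{1,\alpha}$ with $V'>0$, and $\mu$ with continuous density, such that $\F^\mu$ has a unique minimizer, which is not in $L^p$.
\item[(ii)] Let $\omega$ be concave and increasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. There are $V$ with $V'>0$ and $|V'(t)-V'(t')|\le\omega(|t-t'|)$, and $\mu$ with continuous density, such that $\F^\mu$ has a unique minimizer, which is not in $L^\infty$.
\end{itemize}
\end{teo}
\begin{proof}
(i) Choose $\tau,\theta$ with $d/p<\tau<d\theta<d(1-\alpha)$. Take $g=|y|^{-\tau}$, $\lambda_n=b^n$, $A_n=\lambda_n^{1-\alpha}$ and $a_n=c\lambda_n^{\theta-1+\alpha}$, with $c$ small in terms of $b$. Then $\nu\notin L^p$. For a unit vector $e$,
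$$\int_0^\infty t^{\theta-1}\Gamma(te)\,dt=\Big(\int_0^\infty t^{\theta-1}\cos2t\,dt\Big)\int y\otimes y\,|e\cdot y|^{-\theta}\chi(y)\,dy,$$
by dominated convergence for the truncated integrals. As $0<\theta<1$, the scalar factor is positive, so the matrix is positive definite, uniformly in $e$. For $e=x/|x|$, the expression $\log b\,\sum_{n\in\Z}(b^n|x|)^\theta\Gamma(b^nx)$ is a Riemann sum for this integral in the variable $\log t$. Its error is $O(\log b)$, since the integrand has bounded variation. Fix $b$ close to $1$. The terms with $n\le0$ in $\sum b^{n\theta}\Gamma(b^nx)$ have a bounded sum, so Lemma \ref{calib} applies with $m=c'|x|^{-\theta}$.

(ii) Take $\alpha=7/8$, $\tau=1/8$, $b=2$, $A_n=4^n$ and $a_n=4^{-n}$. Let $\lambda_n$ grow so fast that, in addition, $\lambda_n\ge4^{8n}$ and $\lambda_n\omega(2/\lambda_n)\ge8^n$. Concavity gives $\min(s,2/\lambda_n)\le2\cdot8^{-n}\omega(s)$, so $V'$ has modulus $2\ve\omega$. Put
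$$g(y)=\sum_n\frac1n\chi(\lambda_ny),\qquad N(y)=\#\{n:\lambda_n|y|\le1\}.$$
Then $g\to\infty$ at the origin, $g\le C\log(2+N)$, and $|D^kg|\le C_k|y|^{-k}$ for $k\ge1$. In particular $g$ is admissible and $\nu\notin L^\infty$. By lacunarity $\sum_n\Gamma(\lambda_nx)=N(x)\Gamma(0)+O(1)$, and $\Gamma(0)$ is a positive multiple of $I$. Lemma \ref{calib} applies with $m=cN$.
\end{proof}

\section{An Example with Cantor Minimizers}

We now add to $V(t)=t$ a hierarchy of wells, which force any minimizer onto finer and finer lattices. Each well has steep walls, which confine the mass, and a shallow bottom, in which the next generation can rearrange it cheaply. The auxiliary notation of this section is independent of the previous ones.

Fix $d\ge1$ and $0<\alpha<1/d$. Choose $\sigma>0$ with $\alpha d+(6d+10)\sigma\le1$, and an integer $m$ with $(2m-2)\sigma\ge1$. For large $b$ put
$$\eta=b^{-\sigma},\quad k=\eta^{-6}b^\alpha,\quad H=\eta^4b^{1-\alpha},\quad Q=\eta^7b^{1-\alpha},\quad\ve=H/Q^2.$$
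We only use values of $b$ for which $Q=2^q$ with $q$ an integer. The relations we need are
\begin{equation}\label{par}
Qk=\eta b,\quad \frac bH=\eta^2k,\quad k^{d-1}\le\eta Q,\quad\frac1H\le\eta^2,\quad\eta^{2m-2}\le\ve\le1.
\end{equation}
Constants $c,C$, including those in $O(\cdot)$, depend only on $d,\alpha,\sigma,m$, while $C_b$ may also depend on $b$. The letter $L$ denotes varying quantities of the form $C(\log b)^C$. Thus $L\sqrt\eta\to0$ as $b\to\infty$. We write $\|\cdot\|$ for the distance to $\Z$ or to $\Z^d$, and $\equiv$ for congruence modulo these groups. Since $\|2t\|=2\|t\|$ when $\|t\|<1/4$,
\begin{equation}\label{dbl}
\|2^ht\|\le\tau<\tfrac14\ \text{ for }0\le h\le h_0\quad\Longrightarrow\quad\|t\|\le2^{-h_0}\tau.
\end{equation}

The mass will be placed near a finite configuration of points, indexed by a set $I$ with a distinguished subset $I_0\ni1$. We call a pair of distinct indices \emph{active} if at least one of them lies in $I_0$, and \emph{special} if it is $\{1,i\}$ with $i\notin I_0$. For $d\ge2$, let $P$ be the largest power of $2$ with $8\sqrt d\,Pk<Q$. By \eqref{par}, $P\ge ck^{d-2}/\eta$.

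\begin{lem}\label{conf}
For large $b$ there are $K\le L$ distinct points $p_i\in\Z^d$, $i\in I$, with $|p_i|\le CQ$ and the following properties, where $p_{ii'}=p_i-p_{i'}$.
\begin{itemize}
\item[(a)] Each vector $2^he_\beta$, with $0\le h\le q$ and $1\le\beta\le d$, equals $p_i-2p_{i'}+p_{i''}$ for some $i,i',i''\in I_0$.
\item[(b)] If $d=1$, then $I=I_0$. If $d\ge2$, the points with index outside $I_0$ are all the points $p_1+Qe_\beta+g+s$, where $g\in\{1,\dots,P\}^d$ is fixed, $1\le\beta\le d$, and $s$ is $0$ or a vector $2^he_{\beta'}$ with $1\le 2^h\le P$.
\item[(c)] For an active pair, $p_{ii'}\cdot j\ne0$ whenever $j\in\Z^d$ and $0<|j|\le4k$.
\item[(d)] The length $|p_{ii'}|$ of an active pair differs from that of every other pair.
\end{itemize}
\end{lem}
\begin{proof}
For each $(h,\beta)$ take three points $X$, $X'$ and $2X'-X+2^he_\beta$, with $X,X'$ uniform in $\{1,\dots,Q\}^d$. These are the points indexed by $I_0$. Take $g$ uniform too, all choices being independent. Then (a) and (b) hold.

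For (c) it suffices to consider primitive $j$. Let $X$ be uniform in $\{1,\dots,T\}^{d'}$, with $T\ge4k$ if $d'\ge2$. For primitive $j\in\Z^{d'}$ with $|j|\le4k$, the probability that $j\cdot X$ takes a given value is at most $C/(T|j|)$. This is clear for $d'=1$. For $d'\geq 2$, the solutions lie in a coset of $j^\perp\cap\Z^{d'}$. This lattice has covolume $|j|$ and contains $d'-1$ independent vectors of length at most $|j|$. Its Voronoi cells thus have diameter at most $CT$, so the box contains at most $CT^{d'-1}/|j|$ solutions. The sum of these probabilities over $j$ is at most $Ck^{d'-1}/T$.

If an active pair is not special, $p_{ii'}$ involves some $X$ or $X'$ with a nonzero coefficient. We condition on the other variables and use $(d',T)=(d,Q)$. For a special pair, $|(g+s)\cdot j|<Q$, so $p_{i1}\cdot j=0$ forces $j_\beta=0$, and we use $(d',T)=(d-1,P)$. In both cases (c) fails with probability at most $C\eta$.

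Finally, regard the differences as affine functions of the random vectors. Within a triple they are $X'-X$, $X'-X+2^he_\beta$ and $2(X'-X)+2^he_\beta$. Across two triples, the linear part identifies the pair. If exactly one index is outside $I_0$, then $g$ appears, the linear part identifies the index in $I_0$, and the constant part identifies the other. The remaining differences are nonzero constants. So the difference of an active pair is nonconstant and differs, even up to sign, from all the others. Each equality forbidden in (d) is therefore a nontrivial polynomial equation of degree at most two. By the Schwartz--Zippel lemma it has probability at most $C\eta$. The total probability of failure is at most $L\eta<1$.
\end{proof}

Property (a) makes the configuration infinitesimally rigid modulo $\Z^d$, in a quantitative way.

\begin{lem}\label{rigid}
For every $i\in I$ and $v\in\R^d$,
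\begin{equation}\label{R1}
\min(1,Q\|v\|)\le C\max_{i'\in I_0}\|p_{ii'}\cdot v\|.
\end{equation}
Moreover, given $u_i\in\R^d$ for $i\in I_0$, put $\tau=\max_{i,i'\in I_0}\|p_{ii'}\cdot(u_i-u_{i'})\|$. There are $z\in[0,1]^d$ and a skew-symmetric matrix $A$, with entries in $[-\frac12,\frac12]$, such that
\begin{equation}\label{R2}
\min(1,Q\|u_i-z-Ap_i\|)\le L\tau\qquad(i\in I_0).
\end{equation}
\end{lem}
\begin{proof}
By (a), each $\|2^hv_\beta\|$, $0\le h\le q$, is at most four times the maximum in \eqref{R1}. So \eqref{R1} follows from \eqref{dbl}.

For \eqref{R2} we may assume $\tau\le(\log b)^{-2}$. For $\rho\in\Z^{I_0}$ with zero sum, write $p(\rho)=\sum\rho_ip_i$ and $u(\rho)=\sum\rho_iu_i$. Expanding the products gives
$$p(\rho)\cdot u(\rho)=-\sum_{\{i,i'\}}\rho_i\rho_{i'}\,p_{ii'}\cdot(u_i-u_{i'}),$$
where the sum is over unordered pairs. This identity and its polarization give
\begin{equation}\label{pol}
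\|p(\rho)\cdot u(\rho)\|\le|\rho|_1^2\tau,\qquad\|p(\rho)\cdot u(\rho')+p(\rho')\cdot u(\rho)\|\le|\rho|_1|\rho'|_1\tau.
\end{equation}
By (a), there are $\rho^{h,\beta}$ with $|\rho^{h,\beta}|_1=4$ and $p(\rho^{h,\beta})=2^he_\beta$. Using them as $\rho'$ and applying \eqref{dbl}, we obtain
\begin{equation}\label{ker}
p(\rho)=0,\quad|\rho|_1\le C\log b\quad\Longrightarrow\quad\|u(\rho)\|\le C|\rho|_1\tau/Q.
\end{equation}
In particular $u(\rho^{h+1,\beta})\equiv2u(\rho^{h,\beta})+\delta_{h,\beta}$ for $h<q$, with $|\delta_{h,\beta}|\le C\tau/Q$. Define a matrix $U$ by $Ue_\beta=u(\rho^{0,\beta})+\sum_{h<q}2^{-h-1}\delta_{h,\beta}$. Solving the recurrence gives
$$u(\rho^{h,\beta})\equiv2^hUe_\beta+O(\tau/Q).$$
By binary expansion, $p_{i1}$ is a signed sum of at most $C\log b$ vectors $2^he_\beta$ with $h\le q$. So \eqref{ker} yields $u_i-u_1\equiv Up_{i1}+O(L\tau/Q)$.

Now apply \eqref{pol} to pairs of vectors $\rho^{h,\beta}$. We get $\|U_{\beta\beta}\|\le C\tau$, and $\|2^h(U_{\beta\beta'}+U_{\beta'\beta})\|\le C\tau$ for $0\le h\le2q$ and all $\beta,\beta'$. By \eqref{dbl}, both $\|U_{\beta\beta}\|$ and $\|U_{\beta\beta'}+U_{\beta'\beta}\|$ are $O(\tau/Q^2)$. Hence $U$ is the sum of an integer matrix, a matrix $A$ as in the statement, and an error $O(\tau/Q^2)$. Since $p_{i1}$ is an integer vector of length $O(Q)$, \eqref{R2} holds with $z\equiv u_1-Ap_1$.
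\end{proof}

We can now define the kernel. Let $\ell>0$ be small in terms of $b$, and put
$$\ell_n=\ell\,b^{1-n},\qquad D_n=\eta^{-4}\ell^{1-\alpha}\ell_n^{1+\alpha},\qquad a_i=p_i/Q,\qquad a_{ii'}=a_i-a_{i'}.$$
With $J=\{j\in\Z^d:|j|\le k\}$, let
$$S_i^0=\{a_i\},\qquad S_i^n=S_i^{n-1}+\ell_nJ,\qquad\Delta_{ii'}^n=\{|s-s'|^2:s\in S_i^n,\ s'\in S_{i'}^n\}.$$
For an active pair, distinct points of $\Delta_{ii'}^n$ are at least $\ell_n/Q$ apart. Indeed, write two elements of $S_i^n-S_{i'}^n$ with digits in $J-J$, and let $r$ be the first level at which the digits differ. The difference of the two elements is $\ell_r(j+O(k/b))$ with $0<|j|\le4k$, and their sum is $2a_{ii'}+O(k\ell)$. By (c) and \eqref{par}, their squared lengths differ by at least
$$\ell_r\big(2/Q-Ck/b-Ck^2\ell\big)\ge\ell_r/Q.$$

Let $\phi(t)=\ve\sin^2(\pi t)+\sin^{2m}(\pi t)$, and set
$$f_{ii'}(t)=\begin{cases}\phi(Qt)+\eta\sin^2(\pi t)&\text{for special pairs,}\\ \phi(Qt)&\text{for the other active pairs,}\\0&\text{otherwise, including }i=i'.\end{cases}$$
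Take a smooth $0\le\zeta\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and let $C_0=1+8\max|a_{ii'}|$. Define
$$V_n(t)=D_n\sum_{\{i,i'\}\text{ active}}\ \sum_{t_0\in\Delta_{ii'}^{n-1}}\zeta\Big(\frac{t-t_0}{C_0k\ell_n}\Big)f_{ii'}\Big(\frac{t-t_0}{2\ell_n}\Big),\qquad V(t)=t+\sum_{n\ge1}V_n(t).$$
The terms of $V_n$ have disjoint supports. For a single pair, this follows from the separation just proved, since $k\ell_n=\eta\ell_{n-1}/Q$. Moreover, the terms of an active pair are supported within $Ck\ell$ of $|a_{ii'}|^2$. By (d), this number is at distance at least $Q^{-2}$ from $0$ and from the corresponding number of any other pair. Consequently
$$0\le V_n\le3D_n,\qquad|V_n'|\le C_b\ell^{1-\alpha}\ell_n^\alpha,\qquad|V_n''|\le C_b\ell^{1-\alpha}\ell_n^{\alpha-1}.$$
Summing geometric series, we obtain
\begin{equation}\label{small}
\|V-\mathrm{id}\|_{C^{1,\alpha}}\le C_b\ell^{1-\alpha}.
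\end{equation}
In particular $V'>0$ for small $\ell$.

Let $U_i^n$ be the closed $k\ell_n$-neighbourhood of $S_i^{n-1}$. The balls forming these sets are disjoint, so each $y\in U_i^n$ is uniquely written $y=s+\ell_nu$, with $s\in S_i^{n-1}$ and $|u|\le k$. Primes will refer to a second point. Put $w_{<n}(y)=|y|^2+\sum_{r<n}V_r(|y|^2)$.

\begin{lem}\label{scale}
For all $n\ge1$, $y\in U_i^n$ and $y'\in U_{i'}^n$,
\begin{gather}
w(y-y')=w_{<n}(y-y')+D_n\big(f_{ii'}(a_{ii'}\cdot(u-u'))+O(1/H)\big),\label{exp}\\
1+|D^2w_{<n}(y-y')|\le C\eta^4D_n\ell_n^{-2}.\label{hess}
\end{gather}
\end{lem}
\begin{proof}
Note that $\eta^4D_n\ell_n^{-2}=b^{(1-\alpha)(n-1)}\ge1$. If the pair is not active, all the $V_r$ vanish near $|y-y'|^2$ and both claims are clear. Suppose it is active. Even when we only know $|u|,|u'|\le2k$, we have
\begin{equation}\label{lin}
\frac{|y-y'|^2-|s-s'|^2}{2\ell_n}=a_{ii'}\cdot(u-u')+O(k^2\ell),
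\end{equation}
and the cutoff centred at $t_0=|s-s'|^2$ equals $1$ near $|y-y'|^2$. This gives \eqref{exp} for small $\ell$, because $\sum_{r>n}D_r\le CD_nb^{-1-\alpha}\le CD_n/H$.

Now let $r<n$. Then $y\in S_i^{r-1}+\ell_r(J+O(k/b))$, and similarly for $y'$. By \eqref{lin} at level $r$, the argument of $\phi$ in $V_r(|y-y'|^2)$ lies within $O(Qk/b)=O(\eta)$ of an integer. There $|\phi'|+|\phi''|\le C(\ve+\eta^{2m-2})\le C\ve$. At this point, therefore,
$$|V_r'|+|V_r''|\le CHD_r\ell_r^{-2}=Cb^{(1-\alpha)r}.$$
Summing over $r<n$ proves \eqref{hess}.
\end{proof}

We say that $\nu$ has property $(P_n)$ if, after an isometry of $\R^d$, its support lies within distance $\eta k\ell_n$ of $\bigcup_iS_i^{n-1}$, and $\nu(U_i^n)\ge1/(2K)$ for every $i$. The following step is the core of the construction.

\begin{lem}\label{ind}
Let $b$ be large, and then $\ell$ small. For every $n\ge1$ and every $\mu$, a minimizer of $\F^\mu$ with property $(P_n)$ has property $(P_{n+1})$.
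\end{lem}
\begin{proof}
Apply the isometry to both $\mu$ and $\nu$, and let $\gamma$ be an optimal plan. By Lemma \ref{opt}, we may disregard $\Omega$ when building competitors. For $y\in U_i^n$ and $y'\in U_{i'}^n$, let
$$N(y,y')=\phi\big(p_{ii'}\cdot(u-u')\big),\qquad N_*(y,y')=\sin^2\big(\pi a_{ii'}\cdot(u-u')\big),$$
with the conventions that $N=0$ unless the pair is active, and $N_*=0$ unless it is special. Put $\bar N=\iint N\,d\nu\,d\nu$.

\emph{Step 1: two comparison inequalities.} Let $\Theta(x,y)=\frac12|x-y|^2+2w_{<n}*\nu(y)$. For $(x,y)\in\spt\gamma$, Lemma \ref{opt} shows that $y$ minimizes $\Theta(x,\cdot)$ up to an error $CD_n$. The ball $B(y,\eta^{-2}\ell_n)$ lies in some $U_i^n$, where \eqref{hess} bounds the Hessian of $\Theta(x,\cdot)$. A step of length $\eta^{-2}\ell_n$ against the gradient therefore shows that
$$|\nabla_y\Theta(x,y)|\le C\eta^2D_n/\ell_n.$$
Let $\xi$ be a Borel vector field with $|\xi|\le\sqrt d$, and move each $y\in\spt\nu$ to $\tilde y=y-\ell_n\xi(y)$. The transport cost plus the energy of $w_{<n}$ has first variation $-\ell_n\int\nabla_y\Theta\cdot\xi\,d\gamma$. By \eqref{hess}, the remainder is at most $C\eta^4D_n\int|\xi|^2d\nu$. Minimality and \eqref{exp} give
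\begin{equation}\label{glob}
\iint(N+\eta N_*)(y,y')\le\iint(N+\eta N_*)(\tilde y,\tilde y')+C\eta^2\int|\xi|+\frac CH,
\end{equation}
all integrals being with respect to $\nu$. The function $N_*$ is $C$-Lipschitz in $u$ and $u'$. So the pointwise minimality in Lemma \ref{opt} gives in the same way, for \emph{every} $y\in\spt\nu$,
\begin{equation}\label{loc}
\int N(y,y')\,\nu(dy')\le\int N(\tilde y,y')\,\nu(dy')+C\eta|\xi(y)|+\frac CH.
\end{equation}

First choose $\xi$ so that $u-\xi$ is a nearest integer vector to $u$. Then $N(\tilde y,\tilde y')=0$. For a special pair we have $a_{i1}=e_\beta+O(1/k)$, and the rounded vectors have length $O(\eta k)$. Hence $N_*(\tilde y,\tilde y')\le C\eta^2$. From \eqref{glob} and \eqref{par} we get
\begin{equation}\label{coarse}
\iint N_*\,d\nu\,d\nu\le C\eta.
\end{equation}

\emph{Step 2: choice of the lattices.} Let $\psi(t)=\ve\min(t,1)^2+\min(t,1)^{2m}$ for $t\ge0$. Then $\phi(t)$ is comparable to $\psi(\|t\|)$, and $\psi(\lambda t)\le\lambda^{2m}\psi(t)$ for $\lambda\ge1$.

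Draw points $y_i$, $i\in I_0$, independently from the normalized restrictions of $\nu$ to $U_i^n$. Each of these sets has mass at least $1/(2K)$, so some outcome satisfies
\begin{equation}\label{ref}
\sum_{i,i'\in I_0}N(y_i,y_{i'})+\sum_{i\in I_0}\int N(y,y_i)\,\nu(dy)\le L\bar N.
\end{equation}
Apply Lemma \ref{rigid} to the coordinates $u_i$ of these points, obtaining $z$ and $A$. For $y\in U_i^n$, $i\in I$, define
$$v(y)=u-z-Ap_i,\qquad Z(y)=\psi(Q\|v(y)\|).$$
By \eqref{R2}, $Z(y_i)\le L\bar N$. Since $A$ is skew-symmetric, $p_{ii'}\cdot(u-u')=p_{ii'}\cdot(v(y)-v(y'))$, and so
$$\|p_{ii'}\cdot v(y)\|\le\|p_{ii'}\cdot(u-u')\|+CQ\|v(y')\|.$$
With \eqref{R1}, this gives, for any points $y'_{i'}\in U_{i'}^n$,
$$Z(y)\le C\sum_{i'\in I_0}\big(N(y,y'_{i'})+Z(y'_{i'})\big).$$
We use this inequality twice. We first take $y'_{i'}=y_{i'}$, integrate in $y$ and use \eqref{ref}. We then keep $y$ fixed and average over the $y'_{i'}$. The results are
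\begin{equation}\label{coer}
\int Z\,d\nu\le L\bar N,\qquad Z(y)\le L\Big(\bar N+\int N(y,y')\,\nu(dy')\Big).
\end{equation}

\emph{Step 3: the whole support is close to these lattices.} If $Q\|v\|\le1$, then $H\|v\|^2\le Z$. Otherwise $Z\ge1$. In both cases
\begin{equation}\label{young}
\|v\|\le C(Z+1/H).
\end{equation}
Now choose $\xi$ so that $v-\xi$ is a nearest integer vector to $v$. Then $|\xi|=\|v\|$ and $N(\tilde y,\tilde y')=0$. By \eqref{glob}, the Lipschitz bound on $N_*$, \eqref{young} and \eqref{coer},
$$\bar N\le C\eta\int\|v\|\,d\nu+\frac CH\le L\eta\bar N+\frac CH.$$
Hence $\bar N\le C/H$. Next, $N(\tilde y,y')\le CZ(y')$. So \eqref{loc}, \eqref{coer} and \eqref{young} give $Z(y)\le L/H+L\eta Z(y)$ on $\spt\nu$. Thus $Z\le L/H<1$ there, and
\begin{equation}\label{close}
\|v(y)\|\le L/H\qquad\text{for every }y\in\spt\nu.
\end{equation}

\emph{Step 4: the matrix $A$ is small.} This is the purpose of the special pairs. If $d=1$, then $A=0$. Otherwise consider a special pair, with $p_{i1}=Qe_\beta+g+s$. By \eqref{coarse}, there are points $y\in U_i^n$ and $y'\in U_1^n$ of $\spt\nu$ with $N_*(y,y')\le L\eta$. Using $|u-u'|\le2\eta k$, then \eqref{close} and $e_\beta\cdot Ae_\beta=0$, we find
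$$a_{i1}\cdot(u-u')=e_\beta\cdot(u-u')+O(\eta)\equiv e_\beta\cdot A(g+s)+O(\eta).$$
So $\|e_\beta\cdot A(g+s)\|\le L\sqrt\eta$. Subtracting the case $s=0$ gives $\|2^hA_{\beta\beta'}\|\le L\sqrt\eta$ whenever $1\le2^h\le P$. By \eqref{dbl}, $|A_{\beta\beta'}|\le L\sqrt\eta/P$. Therefore $|Ap_i|\le L\sqrt\eta\,k$ for all $i$.

\emph{Step 5: conclusion.} Let $y=s+\ell_nu\in\spt\nu\cap U_i^n$. By \eqref{close},
$$u=j+z+Ap_i+O(L/H)\quad\text{for some }j\in\Z^d.$$
By Step 4, $|j|\le\eta k+C+L\sqrt\eta\,k\le k$, so $s+\ell_nj\in S_i^n$. Consider the isometry $R(x)=e^{\ell_nQA}x+\ell_nz$, which depends neither on $y$ nor on $i$. Since $s+\ell_nj=a_i+O(k\ell)$,
$$R(s+\ell_nj)=s+\ell_n(j+z+Ap_i)+O(C_b\ell\,\ell_n).$$
For small $\ell$ it follows from \eqref{par} that
$$|R^{-1}y-(s+\ell_nj)|\le L\ell_n/H=L\eta^2k\ell_{n+1}\le\eta k\ell_{n+1}.$$
The index $i$ of each point is unchanged, so the mass condition is preserved. No constant depended on $n$, and $(P_{n+1})$ follows.
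\end{proof}

\begin{teo}\label{cantor}
Let $d\ge1$, $0<\alpha<1/d$ and $0<\delta<1-\alpha d$. There are a function $V$, with $V'>0$ and $\|V-\mathrm{id}\|_{C^{1,\alpha}}\le\delta$, and disjoint balls $B_1,\dots,B_K$ with the following property. Let $\Omega$ be a compact convex set containing the balls, and let $\mu\in\pical(\Omega)$ be concentrated on their union, with $\mu(B_i)\ge1/(2K)$ for each $i$. Then the support of every minimizer of $\F^\mu$ has upper box dimension at most $\alpha d+\delta$.

If in addition $\mu\in L^\infty$, for instance if $\mu$ is smooth, that support is a Cantor set whose Hausdorff dimension lies in $[\alpha d,\alpha d+\delta]$.
\end{teo}
\begin{proof}
Use the construction above, with $7d\sigma\le\delta$, and let $B_i=B(5a_i,\ell)$. The conditions on $V$ follow from \eqref{small}. Let $\nu$ be a minimizer, $\bar y$ its barycentre and $\gamma$ an optimal plan. Since $0\le V(t)-t\le CD_1$, Lemma \ref{opt} shows that, for $(x,y)\in\spt\gamma$,
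$$\frac52\Big|y-\frac{x+4\bar y}5\Big|^2\le CD_1=C\eta^{-4}\ell^2.$$
Thus the mass of $B_i$ is sent within distance $C\eta^{-2}\ell\le\eta k\ell$ of $a_i+4\bar y/5$. This is $(P_1)$, and Lemma \ref{ind} gives $(P_n)$ for every $n$.

Consequently $\spt\nu$ is covered by $K(2k+1)^{d(n-1)}$ balls of radius $k\ell b^{1-n}$. For large $b$, its upper box dimension is at most
$$\frac{d\log(2k+1)}{\log b}\le d(\alpha+7\sigma)\le\alpha d+\delta.$$
This is less than $1$, so the support is totally disconnected. If $\mu\in L^\infty$, Lemma \ref{frost} gives the lower bound on the dimension. It also excludes atoms, and hence isolated points.
\end{proof}

\begin{rem}
On the line, Theorem \ref{cantor} covers every $\alpha<1$. Together with Theorem \ref{sharp}, it shows that in no dimension can $C^2$ be replaced by $C^{1,\alpha}$, $\alpha<1$, in \cite[Theorem 3.4]{San}, whereas $C^{1,1}$ is enough by Lemma \ref{frost}. All our examples have a prescribed $\mu$. We do not claim that they occur when $\mu$ is optimized as well.
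\end{rem}

\begin{rem}
The two ends of the undecided interval $[1/d,\,d/(2d-1)]$, $d\ge2$, both come from distance sets. Our construction needs the wells to be disjoint, which confines it to sets of dimension less than $1$. At the other end, $\alpha d=d^2/(2d-1)$ is the threshold obtained in \cite{DZ} for Falconer's problem. A proof that dimension greater than $d/2$ suffices in that problem has recently appeared \cite{OAI}, and one may ask whether minimizers are absolutely continuous for all $\alpha>1/2$. In the plane this would match Theorem \ref{cantor}. Our argument, however, needs the quantitative gain \eqref{Ld}, and not just a distance set of positive measure.
\end{rem}

\end{document}
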